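\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\BM}{\mathsf{BM}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\opp}{\overline{P}}

\title{Finite Banach-Mazur Parity Games and Fair Plays:\\
A Short Proof of the Transfer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite turn-based stochastic parity game, the random choices can be
handed over to two further players who play a Banach-Mazur game. The transfer
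theorem of Oualhadj, Tible and Varacca says that Eve wins the resulting game
exactly when she wins the original one almost surely. Earlier proofs first
obtain positional or finite-memory strategies in each of the two games, and
then compare measure and category on finite Markov chains. We give a short,
self-contained proof that uses none of these results. An elementary lemma on
fair plays removes both probability and topology from the problem, and two
maximality arguments on sets of states finish the proof. Positional
determinacy of the Banach-Mazur game and qualitative positional determinacy
of the stochastic game are obtained at the same time.
\end{abstract}

\section{Introduction}

A controller in a hostile and unreliable environment is commonly modelled by
a game on a finite graph. Two players, Eve and Adam, select actions, and
Nature decides where each action leads. Once the strategies of Eve and Adam
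are fixed, the choices left to Nature form a tree. Eve wants her objective to
hold on almost all of its branches.

There are two classical readings of ``almost all''. One asks for probability
one. The other asks for a co-meager set, that is, for a winning strategy in a
Banach-Mazur game~\cite{Ox}. They differ in general. Staiger~\cite{Sta} and
V\"olzer and Varacca~\cite{VV} proved that they agree for $\omega$-regular
properties of finite Markov chains, and Asarin, Chane-Yack-Fa and
Varacca~\cite{ACV} treated finite Markov decision processes. Oualhadj, Tible
and Varacca~\cite[Theorem~14]{OTV} proved the two-player case: on a finite
arena with a parity objective, Eve wins from the same states under both
readings. This is the \emph{transfer theorem}.

The proof in~\cite{OTV} has three ingredients. Two are imported: the theorem
on Markov chains, and the positional determinacy of stochastic parity
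games~\cite{CJH,Zie04}. The third is the positional determinacy of the
Banach-Mazur version \cite[Theorem~15]{OTV}. It is proved by analysing a
recursive algorithm, with different constructions of Eve's and Nature's
strategies for an even and for an odd top priority. Carayol and
Serre~\cite[Theorem~5.2]{CS} also prove the equivalence. Their deduction is
brief, but it too relies on the theorem on Markov chains, and on knowing that
finite memory suffices under each of the two readings.

We work instead with fair plays, and the tools have a long history. The use
of fairness in place of probability goes back at least to Pnueli~\cite{Pnu},
and its link with Banach-Mazur games is the subject of~\cite{VV}. Banerjee et
al.~\cite{BMMSS} reduce almost-sure winning to games with a fair opponent,
which they solve by nested fixpoints. Sa\u{g}lam and Schmuck~\cite{SS} solve
the parity case recursively, using strategy templates for the fair opponent.
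Our induction descends from those of McNaughton~\cite{McN} and
Zielonka~\cite{Zie98}, who also argues from maximal sets, and from their
stochastic adaptations such as~\cite{CDGO}. The word \emph{dominion} is taken
from~\cite{JPZ}. Proposition~\ref{prop:good} plays the part of a principle
known for stochastic games~\cite{GH}: unless one player wins almost surely
everywhere, the other wins almost surely somewhere.

The contribution of this note is a proof of the transfer theorem
(cf.\ Theorem~\ref{thm:transfer}) that needs none of the three ingredients
above. Probability enters through the bound $(1-p)^k\to0$. The two
Banach-Mazur players share one rule of play, which ignores the priorities
(cf.\ Lemma~\ref{lem:fair}). The rest is combinatorial and is done once for
both games, with a single induction that treats Eve and Adam alike
(cf.\ Propositions~\ref{prop:good} and~\ref{prop:bad}). Both determinacy
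theorems used in~\cite{OTV} come out as consequences, with the same
positional strategies for the two games (cf.\ Theorem~\ref{thm:det}).

\section{Preliminaries}

\subsection{Parity games}

\paragraph{Arenas and plays}
An \emph{arena} $\G$ consists of a finite set $S$ of states, split into Eve's
states $S_\E$ and Adam's states $S_\A$, together with
\begin{itemize}
\item a priority $\chi(s)\in\mathbb{N}$ and a finite nonempty set $A(s)$ of
  actions for each $s\in S$;
\item a nonempty set $\delta(s,a)\subseteq S$ of successors for each $s\in S$
  and $a\in A(s)$.
\end{itemize}
In~\cite{OTV} all the sets $A(s)$ are equal. We let them vary so that actions
can be deleted. The letter $P$ stands for Eve or Adam, and $\opp$ for the
other one.

A \emph{play} is a sequence $s_0a_0s_1a_1\cdots$ with $a_n\in A(s_n)$ and
$s_{n+1}\in\delta(s_n,a_n)$ for all $n$. Eve \emph{wins} it if the largest
priority seen infinitely often is even, and Adam wins it otherwise. We write
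$\Par$ for the set of plays won by Eve. A \emph{history} is a finite prefix
of a play that ends in a state.

\paragraph{Strategies and residual trees}
A \emph{strategy} of $P$ assigns an action in $A(s)$ to each history ending
in a state $s\in S_P$. It is \emph{positional} if this action depends only on
$s$. As in~\cite{OTV}, strategies are deterministic and may use unbounded
memory. We use $\sigma$ for Eve's strategies and $\tau$ for Adam's.

The \emph{residual tree} $T_s(\sigma,\tau)$ is a tree of histories with root
$s$. If a node $h$ ends in $q$, and the strategy of the owner of $q$ chooses
$a$ at $h$, then the children of $h$ are all the histories $h\,a\,t$ with
$t\in\delta(q,a)$. Every node has a child, and we identify the infinite
branches with plays. The subtree at a node ending in $q$, with the past
erased, is a residual tree with root $q$ for the shifted strategies.

\subsection{Stochastic games}

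A \emph{stochastic parity game} is an arena equipped, for each $s\in S$ and
$a\in A(s)$, with a probability distribution $\calP(s,a)$ whose support is
$\delta(s,a)$. Drawing each successor from this distribution, given the
history so far, defines a probability measure $\Prob_s^{\sigma,\tau}$ on the
branches of $T_s(\sigma,\tau)$. Each node of the tree is reached with
positive probability. Eve \emph{wins almost surely} from $s$ if
\[
  \exists\sigma\ \forall\tau:\quad \Prob_s^{\sigma,\tau}(\Par)=1 .
\]

\section{Two-player $\BM$ games}

In the \emph{Banach-Mazur game} on a residual tree, Mazur opens by choosing a
node. Then Banach and Mazur take turns, each choosing a proper descendant of
the current node. The outcome is the branch through all the chosen nodes.
Banach's goal is an outcome in $\Par$, and Mazur's is an outcome outside
$\Par$. We say that one of them \emph{wins the tree} if he can force his
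goal. They cannot both do so.

\begin{definition}[{\cite[Definitions~8 and~10]{OTV}}]
In the \emph{two-player $\BM$ game} on an arena, Eve wins from $s$ if
\[
  \exists\sigma\ \forall\tau:\quad \text{Banach wins } T_s(\sigma,\tau),
\]
and Adam wins from $s$ if\footnote{Definition~10 of~\cite{OTV} prints
``Banach'' here, where Mazur is meant.}
\[
  \exists\tau\ \forall\sigma:\quad \text{Mazur wins } T_s(\sigma,\tau).
\]
The $\BM$ game \emph{induced} by a stochastic game is the one played on its
arena.
\end{definition}

The game also has a step-by-step presentation, covered in
Remark~\ref{rem:turn}.

\section{Main Theorem}

\subsection{A transfer theorem}

\begin{theorem}[Transfer theorem]\label{thm:transfer}
Let $s$ be a state of a finite stochastic parity game. Eve wins almost surely
from $s$ if and only if she wins the induced two-player $\BM$ game from $s$.
\end{theorem}

We obtain it by solving both games at once.

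\begin{theorem}[Common positional strategies]\label{thm:det}
In every finite stochastic parity game, $S$ splits into disjoint sets $W$ and
$L$, and there are positional strategies $\sigma^*$ and $\tau^*$, such that:
\begin{enumerate}
\item[(a)] for all $s\in W$ and all $\tau$, we have
  $\Prob_s^{\sigma^*,\tau}(\Par)=1$ and Banach wins $T_s(\sigma^*,\tau)$;
\item[(b)] for all $s\in L$ and all $\sigma$, we have
  $\Prob_s^{\sigma,\tau^*}(\Par)<1$ and Mazur wins $T_s(\sigma,\tau^*)$.
\end{enumerate}
\end{theorem}

Any arena can be given uniform distributions. So Theorem~\ref{thm:det}
includes the positional determinacy of all finite two-player $\BM$ parity
games.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
From a state of $W$, the strategy $\sigma^*$ wins in both senses. From a
state of $L$, the strategy $\tau^*$ defeats every strategy of Eve in both
senses.
\end{proof}

The rest of this section proves Theorem~\ref{thm:det}.

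\subsection{Fair plays}

\begin{definition}[Fairness]
A play is \emph{fair} if, whenever a pair $s\,a$ occurs in it infinitely
often, so does every state of $\delta(s,a)$.
\end{definition}

Deleting a finite prefix of a play changes neither its fairness nor its
winner. We use this freely. The next lemma contains all that we need to know
about Nature.

\begin{lemma}\label{lem:fair}
In every residual tree, the fair branches have probability one. Banach can
force a fair outcome, and so can Mazur after opening with any node.
\end{lemma}

\begin{proof}
Fix a pair $s\,a$, a state $t\in\delta(s,a)$ and a time $n$, and let
$p=\calP(s,a)(t)>0$. Whatever the past, an occurrence of $s\,a$ is followed
by $t$ with probability $p$. So the probability that $s\,a$ occurs at least
$k$ times after time $n$, while $t$ never occurs after time $n$, is at most
$(1-p)^k$. Letting $k\to\infty$ and taking the countable union over
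$s,a,t,n$, we see that the unfair branches have probability zero.

Banach and Mazur use the same rule. During his turn, the player goes through
all the states $t\in S$ in a fixed order. For each $t$, he advances to a
proper descendant of the current node that ends in $t$, if there is one. He
advances at least once, since every node has a child. Suppose that $s\,a$
occurs infinitely often in the outcome, and let $t\in\delta(s,a)$. Then every
node along the outcome has a proper descendant ending in $s\,a\,t$. Hence the
player visits $t$ during each of these turns, and the outcome is fair.
\end{proof}

\subsection{Good sets and dominions}

A \emph{selector} of $P$ on $U\subseteq S$ picks an action $f(s)\in A(s)$ for
each $s\in U\cap S_P$. It \emph{allows} only $f(s)$ at these states, and
allows every action at all other states. A play \emph{follows} $f$ if it uses
only allowed actions. Selectors $f$ and $g$ of $P$ on disjoint sets combine
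into a selector $f\cup g$, and a play that follows $f\cup g$ follows both.

\begin{definition}[Good set, dominion]
A set $U\subseteq S$ is \emph{good} for $P$ if $P$ has a selector $f$ on $U$
such that $P$ wins every fair play that follows $f$ and visits $U$ infinitely
often.

A set $D\subseteq S$ is a \emph{dominion} of $P$ if $P$ has a selector $f$ on
$D$ such that the actions allowed at states of $D$ have all their successors
in $D$, and $P$ wins every fair play that follows $f$ and starts in $D$.
\end{definition}

The empty set is good. Every dominion is good, because a play that visits it
has a suffix that starts in it. Conversely, if the set of all states is good,
then it is a dominion.

An action $a$ at a state $s$ \emph{leaks} to $U$ if
$\delta(s,a)\cap U\neq\emptyset$. There are finitely many pairs $s\,a$, so
\begin{equation}\label{eq:leak}
  \text{a fair play whose actions leak to $U$ infinitely often visits $U$
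  infinitely often.}
\end{equation}

\begin{definition}[Closed set]
A selector of $P$ on $\{s\}$ \emph{pushes} $s$ towards $U$ if every action
that it allows at $s$ leaks to $U$. The set $U$ is \emph{$P$-closed} if $P$
cannot push any state outside $U$ towards $U$. In that case, $\G\setminus U$
is obtained from $\G$ by deleting the states of $U$ and the actions that leak
to $U$.
\end{definition}

In the usual terminology, $U$ is $P$-closed when its complement is a trap for
$P$.

\begin{lemma}\label{lem:closed}
If $U$ is $P$-closed, then $\G\setminus U$ is an arena, and every dominion of
$\opp$ in $\G\setminus U$ is a dominion of $\opp$ in $\G$.
\end{lemma}

\begin{proof}
Outside $U$, each state of $P$ keeps all its actions and each state of $\opp$
keeps at least one. The actions kept have no successor in $U$, so
$\G\setminus U$ is an arena. A selector of $\opp$ on $D\subseteq S\setminus U$
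allows the same actions at the states of $D$ in both arenas. The conditions
for $D$ to be a dominion with this selector are therefore the same in both.
\end{proof}

From now on, ``maximal'' refers to inclusion.

\begin{proposition}\label{prop:good}
In any arena, if $U$ is a maximal good set for $P$, then $S\setminus U$ is a
dominion of $\opp$.
\end{proposition}

\begin{proof}
We use induction on $|S|$, for both players together. The case $S=\emptyset$
is trivial.

\emph{Suppose first that $U\neq\emptyset$}, and let $f$ witness that $U$ is
good. If a selector $g$ of $P$ pushed a state $s\notin U$ towards $U$, then
by~\eqref{eq:leak} the set $U\cup\{s\}$ would be good, with selector
$f\cup g$. Hence $U$ is $P$-closed.

Let $V$ be good for $P$ in $\G\setminus U$, with selector $g$. Consider a
fair play of $\G$ that follows $f\cup g$ and visits $U\cup V$ infinitely
often. If it visits $U$ infinitely often, $P$ wins it. If not, then
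by~\eqref{eq:leak} it has a suffix that is a play of $\G\setminus U$. This
suffix is fair, follows $g$ and visits $V$ infinitely often, so $P$ wins
again. Thus $U\cup V$ is good in $\G$, and $V=\emptyset$ by maximality.

So $\emptyset$ is a maximal good set for $P$ in the smaller arena
$\G\setminus U$. By induction, $S\setminus U$ is a dominion of $\opp$ there,
and by Lemma~\ref{lem:closed} it is one in $\G$.

\emph{Suppose now that $U=\emptyset$}, so that $P$ has no nonempty good set.
A state of largest priority forms a good set for the player whom that
priority favours, and this player must be $\opp$. Hence $\opp$ has a nonempty
maximal good set $U'$. By the first case applied to $\opp$, the set
$S\setminus U'$ is a dominion of $P$. It is therefore good for $P$, and so it
is empty. Thus $S$ is good for $\opp$, and is a dominion of $\opp$.
\end{proof}

\subsection{Positional strategies}

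A dominion gives Eve what she needs in both games. Adam needs less: it is
enough for him to win below a single node.

\begin{definition}[Bad set]
A residual tree is \emph{spoiled} if it has a node $h$ such that Adam wins
every fair branch through $h$. A set $L\subseteq S$ is \emph{bad} if Adam has
a selector $f$ on $L$ such that every residual tree whose root is in $L$ and
whose branches all follow $f$ is spoiled.
\end{definition}

\begin{proposition}\label{prop:bad}
In any arena, if $L$ is a maximal bad set, then $S\setminus L$ is a dominion
of Eve.
\end{proposition}

\begin{proof}
Let $f$ witness that $L$ is bad. A tree with a spoiled subtree is spoiled.
Therefore
\begin{equation}\label{eq:spoil}
  \text{a residual tree is spoiled if its branches follow $f$ and one of its
  nodes ends in $L$.}
\end{equation}

Suppose that a selector $g$ of Adam pushes a state $s\notin L$ towards $L$.
In a residual tree with root $s$ whose branches follow $f\cup g$, some child
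of the root ends in $L$. By~\eqref{eq:spoil}, the set $L\cup\{s\}$ is then
bad, a contradiction. Hence $L$ is Adam-closed.

Let $D$ be a dominion of Adam in $\G\setminus L$, with selector $g$. Consider
a residual tree of $\G$ with root in $D$ whose branches follow $f\cup g$. If
some node ends in $L$, the tree is spoiled by~\eqref{eq:spoil}. If not, no
action used in the tree leaks to $L$. Its branches are then plays of
$\G\setminus L$ that start in $D$ and follow $g$. Adam wins all the fair
ones, so the tree is spoiled again. Thus $L\cup D$ is bad, and $D=\emptyset$
by maximality.

Now take a maximal good set for Eve in $\G\setminus L$. By
Proposition~\ref{prop:good}, its complement in $S\setminus L$ is a dominion
of Adam in $\G\setminus L$, hence empty. So $S\setminus L$ is a dominion of
Eve in $\G\setminus L$, and by Lemma~\ref{lem:closed} it is one in $\G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
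The empty set is bad, so there is a maximal bad set $L$. By
Proposition~\ref{prop:bad}, $W=S\setminus L$ is a dominion of Eve. Extend
Eve's selector on $W$ and Adam's selector on $L$ arbitrarily to positional
strategies $\sigma^*$ and $\tau^*$.

If $s\in W$, then Eve wins every fair branch of $T_s(\sigma^*,\tau)$, and
Lemma~\ref{lem:fair} gives~(a).

If $s\in L$, then $T_s(\sigma,\tau^*)$ has a node $h$ such that Adam wins
every fair branch through $h$. This node is reached with positive
probability, and Mazur can open with it. So Lemma~\ref{lem:fair} gives~(b).
\end{proof}

\begin{remark}[Step-by-step presentation]\label{rem:turn}
In \cite[Definition~7]{OTV}, Banach and Mazur choose one successor at a time,
and each must eventually pass the lead to the other. Eve and Adam do not see
the passes, and the strategies are quantified in the order Eve, Adam, Banach,
Mazur. Once $\sigma$ and $\tau$ are fixed, a player who wins
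$T_s(\sigma,\tau)$ also wins under these rules: he spells out the path to his
chosen descendant and then passes. On histories inconsistent with this plan,
he passes as soon as he may. By Theorem~\ref{thm:det}, Eve's winning set is
again $W$, so the transfer theorem holds for this presentation too.
\end{remark}

\begin{remark}[$\omega$-regular objectives]
As noted in~\cite{OTV}, Theorem~\ref{thm:transfer} extends to any objective
recognised by a deterministic parity automaton, and so to all
$\omega$-regular objectives. Indeed, the histories from $s$ correspond
bijectively to the histories from the matching initial state in the product
of the arena with the automaton. This correspondence preserves strategies,
residual trees, probabilities and winners of plays.
\end{remark}

\section{Conclusions}

On a finite parity arena, measure and category give Eve the same winning
states because they share two properties: the unfair branches are negligible,
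and the branches through a given node are not.
Propositions~\ref{prop:good} and~\ref{prop:bad} refer to neither notion of
size, which is why one argument serves for both games.

The authors of~\cite{OTV} close by pointing out that their proof depends on
the positional determinacy of stochastic parity games, and propose deriving
that result from the Banach-Mazur one. The proof above removes the
dependence. The qualitative determinacy theorem that they use and its
Banach-Mazur counterpart both follow from Lemma~\ref{lem:fair} and
Proposition~\ref{prop:bad}.

\end{document}
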